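\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Sharp Rates for the Moment Estimator in the Probit Network Model with Dependent Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the probit network model of Yan (2018), edges are obtained by thresholding correlated normal variables, and the $n$ node parameters are estimated from the degrees. Consistency was proved there when all correlations are nonpositive, or when all are nonnegative and those between adjacent edges are $O(e^{-\sqrt n})$. Edge probabilities had to stay above roughly $n^{-1/12}$. We allow correlations of arbitrary signs and determine the worst-case high-probability $\ell_\infty$ error of the same estimator up to absolute constants. In particular, the estimator is consistent when adjacent correlations are $o(\log^{-3}n)$ and the edge probabilities stay at distance $p\gg \log n/n$ from $0$ and $1$. This condition on $p$ cannot be weakened. For bounded node parameters, the estimator is minimax rate optimal and we obtain a necessary and sufficient condition for uniform consistency.
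\end{abstract}

\section{Introduction}

A network is usually observed only once. Its nodes differ widely in their numbers of links, and its links tend to occur together in stars and triangles. A model for both features has a parameter for every node as well as dependent edges. It is then natural to ask how much dependence and sparsity can be tolerated before one graph no longer determines the parameters.

Degree heterogeneity is best understood under independence, in the line of models that starts with \cite{HL81}. For the logistic $\beta$-model, \cite{CDS11} prove uniform consistency of the maximum likelihood estimator (MLE) and \cite{YX13} prove its asymptotic normality. Sparse networks are treated by regularization [\cite{Shao21}] and by cycle counting [\cite{FJTY26}]. \cite{VW26} show that the logistic MLE exists with high probability when the edge probabilities stay at distance $C\log n/n$ from $0$ and $1$, and that this order is necessary. Moment estimators for general links are studied by \cite{YQW16} and, with covariates, by \cite{WZY22}. For the probit link with linear predictors bounded by $Q$, the latter paper gives the $\ell_\infty$ rate $e^{Q^2/2}(\log n/n)^{1/2}$.

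Less is known for dependent edges. \cite{SS20} obtain rates for pseudo-likelihood estimators in exponential-family extensions of the $\beta$-model. Latent normal dependence is used for network regression [\cite{MF19}; \cite{WLY26}] and for community detection [\cite{SZWW26}]. The closest work is \cite{Yan18}, who introduced the probit network model with one parameter per node. Theorem 1 of that paper gives consistency of the moment estimator when $e^{3Q^2}=o(n^{1/2})$, provided that either all latent correlations are nonpositive, or all are nonnegative and those of adjacent edges are $O(e^{-\sqrt n})$.

We replace these assumptions by a variance bound on the edges at each node. It has a parameter $\lambda$ for strong correlation among a few edges and a parameter $\rho$ for weak correlation among many. Both cases above correspond to $\lambda=2$ and $\rho=0$. We prove that the error is at most a constant times
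\[
\sqrt{\frac{\lambda\log n}{nQ\Phi(-Q)}}+\frac{\lambda\log n}{n\Phi(-Q)}+Q\sqrt{\rho\log n},
\]
provided that the middle term and $Q^4\rho\log n$ are small. A lower bound matches all three terms. The result is also an improvement for independent edges, where the factor $e^{Q^2/2}$ in front of $(\log n/n)^{1/2}$ becomes $e^{Q^2/4}$ and expected degrees of order $\log n$ are covered.

Section \ref{sec:model} describes the model, the dependence condition and the estimator. Section \ref{sec:asym} states the upper and lower bounds. Section \ref{sec:ext} treats omitted terms in the link rule, and Section \ref{sec:disc} lists what remains open. The proofs are in the Appendix.

\section{Model and estimation}\label{sec:model}

We observe an undirected graph without loops on the nodes $1,\dots,n$, where $n\ge3$. Its edge indicators are $a_{ij}=a_{ji}$ and its degrees are $d_i=\sum_{j\ne i}a_{ij}$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\|\cdot\|_q$ for the $\ell_q$-norm of a vector.

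\subsection{Model}

Let $(u_{ij})_{i<j}$ be a centered normal vector with unit variances and covariance matrix $\Sigma$, possibly singular, and put $u_{ji}=u_{ij}$. Following \cite{Yan18}, the graph with parameter $\alpha\in\R^n$ is given by
\begin{equation}\label{eq:model}
a_{ij}=1(u_{ij}\le\alpha_i+\alpha_j).
\end{equation}
For $Q\ge1$, $\lambda\ge1$ and $\rho\ge0$, let $\cP_n(Q,\lambda,\rho)$ be the set of pairs $(\alpha,\Sigma)$ such that $\|\alpha\|_\infty\le Q/2$ and
\begin{equation}\label{eq:dep}
\Var\Big(\sum_{j\ne i}z_ju_{ij}\Big)\le\lambda\|z\|_2^2+\rho\|z\|_1^2
\qquad\text{for every node $i$ and every }z\in\R^{n-1}.
\end{equation}
All three numbers may depend on $n$. Correlations between disjoint edges do not enter \eqref{eq:dep}.

Every $\Sigma$ satisfies \eqref{eq:dep} with $\rho=0$ if $\lambda$ is the largest eigenvalue among the covariance matrices of the $n$ vectors $(u_{ij})_{j\ne i}$. The condition also holds if, at each node $i$, each $u_{ij}$ has absolute correlation greater than $\rho$ with at most $\lambda-1$ of the other $u_{ik}$. We mention three special cases.

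First, the assumptions of \cite{Yan18} give $(\lambda,\rho)=(2,0)$ for large $n$. For adjacent correlations of size $O(e^{-\sqrt n})$, this follows by bounding row sums. For nonpositive correlations, the covariance matrix at a node is $I-B$ with $B$ entrywise nonnegative. Since $I-B$ is positive semidefinite, $|z^\top Bz|\le|z|^\top B|z|\le\|z\|_2^2$.

Second, suppose that the edges are listed in some order and that two edges $k$ places apart have correlation $\sigma_0^k$, with $0<|\sigma_0|<1$ fixed. Then we may take $\lambda=(1+|\sigma_0|)/(1-|\sigma_0|)$ and $\rho=0$. This structure is proposed in \cite{Yan18} but is not covered by the theorem there.

Third, for $\rho\le1/2$ and independent standard normal $Z_i$ and $\eta_{ij}$, the exchangeable errors
\begin{equation}\label{eq:exch}
u_{ij}=\sqrt\rho\,(Z_i+Z_j)+\sqrt{1-2\rho}\,\eta_{ij}
\end{equation}
satisfy \eqref{eq:dep} with $\lambda=1$.

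\subsection{Estimation}

The moment estimator $\widehat\alpha$ solves
\begin{equation}\label{eq:moment}
d_i=\sum_{j\ne i}\Phi(\widehat\alpha_i+\widehat\alpha_j),\qquad i=1,\dots,n.
\end{equation}
It uses no knowledge of $\Sigma$, $Q$, $\lambda$ or $\rho$. The Jacobian of the right side has quadratic form $y\mapsto\sum_{i<j}\phi(\widehat\alpha_i+\widehat\alpha_j)(y_i+y_j)^2$, which is positive definite for $n\ge3$. Hence there is at most one solution. If there is none, we set $\|\widehat\alpha-\alpha\|_\infty=\infty$.

\section{Asymptotical properties}\label{sec:asym}

The following notation is used throughout:
\[
p=\Phi(-Q),\qquad \delta=\frac{\lambda\log n}{np},\qquad r=\sqrt{\rho\log n},\qquad
\varepsilon_n=\sqrt{\delta/Q}+\delta+Qr .
\]
Thus all edge probabilities lie in $[p,1-p]$.

The Newton--Kantorovich argument of \cite{Yan18} loses powers of the ratio between the largest and smallest off-diagonal entries of the Jacobian. We instead test the moment equations against a monotone function of the error. This bounds a weighted quadratic form, and log-concavity of the weights turns that bound into an $\ell_\infty$ bound with only a constant loss. Dependence is handled by a Bernstein inequality in which $\lambda$ inflates the variance, while $\rho$ only shifts the thresholds.

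\begin{theorem}\label{thm:upper}
There are absolute constants $c_0\in(0,1/4]$ and $C_0$ with the following property. If
\begin{equation}\label{eq:cond}
\delta\le c_0\qquad\text{and}\qquad Q^2r\le c_0,
\end{equation}
then for every $(\alpha,\Sigma)\in\cP_n(Q,\lambda,\rho)$, with probability at least $1-n^{-2}$, the estimator $\widehat\alpha$ exists and
\[
\|\widehat\alpha-\alpha\|_\infty\le C_0\,\varepsilon_n .
\]
\end{theorem}

Under either covariance assumption of \cite{Yan18}, Theorem \ref{thm:upper} gives
\[
\|\widehat\alpha-\alpha\|_\infty=O_p\Big(e^{Q^2/4}\sqrt{\frac{\log n}{n}}+Qe^{Q^2/2}\,\frac{\log n}{n}\Big)=o_p(1)
\quad\text{if } Qe^{Q^2/2}=o\Big(\frac n{\log n}\Big).
\]
The earlier condition is $e^{6Q^2}=o(n)$, with stated rate $n^{-1/2}e^{3Q^2}$. That statement omits a logarithm which appears in its proof, and the next theorem shows that a factor $\sqrt{\log n}$ is unavoidable. Our $Q$ bounds $|\alpha_i+\alpha_j|$, as in the proof in \cite{Yan18}. If the earlier theorem is read with $Q$ bounding $\|\alpha\|_\infty$, our exponents are multiplied by four and are still smaller.

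\begin{theorem}\label{thm:lower}
There are absolute constants $c_1>0$ and $n_0$ such that the following hold for all $n\ge n_0$, $Q\ge1$, $\lambda\ge1$ and $\rho\ge0$. The suprema are over $\cP_n(Q,\lambda,\rho)$.

\noindent(i) The moment estimator satisfies
\[
\sup\P\Big(\|\widehat\alpha-\alpha\|_\infty\ge c_1\min\{1,\sqrt{\delta/Q}+\delta\}\Big)\ge\frac12 .
\]
(ii) If \eqref{eq:cond} holds, then $\sup\P(\|\widehat\alpha-\alpha\|_\infty\ge c_1\varepsilon_n)\ge 1/n$.

\noindent(iii) Every estimator $\widetilde\alpha$, even one that uses $\Sigma$, satisfies
\[
\sup\P\Big(\|\widetilde\alpha-\alpha\|_\infty\ge c_1\big[Q^{-1}\min\{1,\sqrt\delta\}+\min\{1,r\}\big]\Big)\ge\frac12 .
\]
\end{theorem}

By part (ii), the bound of Theorem \ref{thm:upper} has the exact order throughout the range \eqref{eq:cond}. By part (iii), no other estimator improves it by more than a factor of order $Q$, and $Q\le\sqrt{2\log n}$ in this range.

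Call an estimator uniformly consistent if its $\ell_\infty$ error tends to zero in probability, uniformly over $\cP_n(Q,\lambda,\rho)$. The two theorems immediately give the following.

\begin{corollary}
(i) Suppose that $Q^4\rho\log n\to0$, or that $\rho=o(\log^{-3}n)$. Then $\widehat\alpha$ is uniformly consistent if and only if $n\Phi(-Q)/(\lambda\log n)\to\infty$.

\noindent(ii) Suppose that $Q$ is bounded. If $(\lambda/n+\rho)\log n\to0$, then $\widehat\alpha$ is uniformly consistent and attains the minimax rate $\{(\lambda/n+\rho)\log n\}^{1/2}$. Otherwise no estimator is uniformly consistent.
\end{corollary}

\section{Extensions}\label{sec:ext}

The true link rule may contain terms that \eqref{eq:moment} ignores. Suppose that
\begin{equation}\label{eq:offset}
a_{ij}=1(u_{ij}\le\alpha_i+\alpha_j+\mu_{ij}),\qquad |\mu_{ij}|\le\mu,
\end{equation}
where $\mu$ is nonrandom and the $\mu_{ij}=\mu_{ji}$ are arbitrary random variables. For example, $\mu_{ij}$ may be a covariate effect. It may also depend on the latent variables or on the graph itself, as does a reward for the fraction of nodes linked to both $i$ and $j$.

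\begin{theorem}\label{thm:offset}
Under \eqref{eq:offset}, Theorem \ref{thm:upper} holds with $r$ replaced by $\sqrt{\rho\log n}+\mu$, both in \eqref{eq:cond} and in $\varepsilon_n$.
\end{theorem}

Omitted terms of size $\mu=o(Q^{-2})$ therefore add only $O(Q\mu)$ to the error bound.

\section{Discussion}\label{sec:disc}

We have found the worst-case error of the moment estimator as a joint function of sparsity and two kinds of dependence, without conditions on signs. For bounded $Q$ the answer is complete. Three questions remain when $Q\to\infty$. First, we assume that $Q^4\rho\log n$ is small, while the necessary condition we prove on $\rho$ is $\rho\log n\to0$. The gap is at most of order $\log^2n$. Second, the term $Qr$ is shown to be sharp for bounds with failure probability below $1/n$, and the typical error may be smaller. Third, the minimax rate over all estimators is determined only up to a factor $Q$. We have not studied limit distributions or the estimation of $\Sigma$.

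\section{Appendix}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We put
\[
L=\lambda\log n\ge1,\qquad \theta_{ij}=\alpha_i+\alpha_j,\qquad \xi_i=d_i-\sum_{j\ne i}\Phi(\theta_{ij}).
\]

\subsection{Preliminaries}

We use the standard normal tail bounds, valid for $s\ge0$ and $Q\ge1$,
\begin{equation}\label{eq:mills}
\Phi(-s)\le\frac{C\phi(s)}{\sqrt{1+s^2}},\qquad Qp\le\phi(Q)\le2Qp,\qquad p\le e^{-Q^2/2}.
\end{equation}
By the last of these, $\delta\le1$ implies $Q^2\le2\log n$.

The next lemma is the easy half of the variational formula of \cite{BD98}. We recall its proof.

\begin{lemma}\label{lem:drift}
Let $W$ be a standard real Brownian motion with respect to some filtration, and let $b$ be progressively measurable with $\E\int_0^1b_s^2\,ds<\infty$. For $\varphi(y)=a_0+a_11(y\le a_2)$,
\[
\E\,\varphi\Big(W_1+\int_0^1b_s\,ds\Big)\le\log\E e^{\varphi(W_1)}+\frac12\E\int_0^1b_s^2\,ds .
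\]
\end{lemma}

\begin{proof}
By bounded pointwise approximation, it suffices to treat a bounded smooth $\varphi$ with bounded derivatives. The function $\Psi(s,y)=\log\E\exp\varphi(y+\sqrt{1-s}\,W_1)$ solves $\Psi_s+\Psi_{yy}/2=-\Psi_y^2/2$. By It\^o's formula, $\Psi(s,W_s+\int_0^sb)$ has drift $\Psi_yb_s-\Psi_y^2/2\le b_s^2/2$. Now take expectations.
\end{proof}

For $\rho=0$, the following inequality is a consequence of the Gaussian H\"older inequality of \cite{CDP15}. The proof for general $\rho$ combines the conditioning argument of \cite{Marton86} with the drift of \cite{Follmer85}, which \cite{Lehec13} used to prove Brascamp--Lieb and transportation inequalities. The additional step is to split the drift into a part that is small in $\ell_2$ and a part that is small in $\ell_\infty$.

\begin{proposition}\label{prop:conc}
Let $u\sim N(0,\Gamma)$ in $\R^k$ have unit variances, and suppose that $y^\top\Gamma y\le\lambda\|y\|_2^2+\rho\|y\|_1^2$ for all $y$, where $\lambda\ge1$. Fix $\theta,z\in\R^k$ and $t\ge\max\{1,\log k\}$, and put
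\[
\theta_j'=\theta_j+4\sqrt{\rho t}\,\sgn z_j,\qquad q_j=\Phi(\theta_j'),\qquad\sigma^2=\sum_jz_j^2q_j(1-q_j).
\]
Then
\[
\P\Big(\sum_jz_j\{1(u_j\le\theta_j)-q_j\}>2\sigma\sqrt{\lambda t}+6\lambda t\|z\|_\infty\Big)\le e^{-t}.
\]
\end{proposition}

\begin{proof}
Let $A$ be the event in question and $D=2\sigma\sqrt{\lambda t}+6\lambda t\|z\|_\infty$. Suppose that $\P(A)>e^{-t}$. Then $z\ne0$ and $D<\|z\|_1$.

\emph{Change of measure.} Write $u=\Gamma^{1/2}B_1$, where $B$ is a standard Brownian motion in $\R^k$ with natural filtration $(\mathcal F_s)$. The martingale $M_s=\E[\max\{1_A,e^{-2t}\}\mid\mathcal F_s]$ takes values in $[e^{-2t},1]$, and $M_0>e^{-t}$. By martingale representation, $dM_s=M_sU_s^\top dB_s$, where $V=\int_0^1\|U_s\|_2^2\,ds$ is integrable. Let $\widetilde\P$ have the bounded density $M_1/M_0$. Then $\widetilde\P(A^c)\le e^{-t}$. By Girsanov's theorem, $\widetilde B_s=B_s-\int_0^sU$ is a Brownian motion under $\widetilde\P$. With $N=\int_0^1U_s^\top d\widetilde B_s$, It\^o's formula gives
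\[
N+V/2=\log(M_1/M_0)\le t .
\]
Hence $\widetilde\E V\le2t$. Also $\widetilde\E e^{V/8-t/2}\le\widetilde\E e^{-N/2-V/8}\le1$, so that $\widetilde\P(V>16t)\le e^{-t}$.

\emph{Splitting the drift.} Let $b_s$ be the coordinatewise soft thresholding of $\Gamma^{1/2}U_s$ at level $\sqrt\rho\,\|U_s\|_2$. Then
\[
\|b_s\|_2^2+\sqrt\rho\,\|U_s\|_2\|b_s\|_1=b_s^\top\Gamma^{1/2}U_s\le\big(\sqrt\lambda\|b_s\|_2+\sqrt\rho\|b_s\|_1\big)\|U_s\|_2,
\]
so $\|b_s\|_2^2\le\lambda\|U_s\|_2^2$. The vector $Y=\Gamma^{1/2}\widetilde B_1+\int_0^1b_s\,ds$ satisfies $\|u-Y\|_\infty\le\sqrt{\rho V}$. Put $G=\sum_jz_j\{1(Y_j\le\theta_j')-q_j\}$. On $A\cap\{V\le16t\}$ we have $z_j1(Y_j\le\theta'_j)\ge z_j1(u_j\le\theta_j)$ for all $j$, and hence $G>D$. Since $G\ge-\|z\|_1$ always,
\begin{equation}\label{eq:Glow}
\widetilde\E G\ge D-4e^{-t}\|z\|_1\ge2\sigma\sqrt{\lambda t}+2\lambda t\|z\|_\infty .
\end{equation}

Each coordinate of $\Gamma^{1/2}\widetilde B$ is a standard Brownian motion under $\widetilde\P$. For $0<\beta\le1/\|z\|_\infty$, apply Lemma \ref{lem:drift} to coordinate $j$ with $\varphi(y)=\beta z_j\{1(y\le\theta_j')-q_j\}$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and summing over $j$, we get
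\[
\beta\,\widetilde\E G\le\beta^2\sigma^2+\tfrac\lambda2\,\widetilde\E V\le\beta^2\sigma^2+\lambda t .
\]
The choice $\beta=\min\{\sqrt{\lambda t}/\sigma,1/\|z\|_\infty\}$ gives $\widetilde\E G\le2\sigma\sqrt{\lambda t}+\lambda t\|z\|_\infty$. This contradicts \eqref{eq:Glow}.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:upper}}\label{sec:proofupper}

In this subsection we assume $\delta\le1$ and $Qr\le1$. Fix a nonrandom radius $h\in(0,1]$, to be chosen at the end. No constant below depends on $h$. Define
\[
w(\theta)=\frac{\phi(\theta)}{\sqrt{1+h^2\theta^2}},\qquad w_{ij}=w(\theta_{ij}),\qquad v_i=\sum_{j=1}^nw_{ij},\qquad m=w(Q),\qquad \bar r=(1+hQ)r .
\]
Sums over $j$ or over $(i,j)$ include the diagonal $j=i$ unless stated otherwise.

The function $w$ bounds the secant slopes of $\Phi$ from below:
\begin{equation}\label{eq:secant}
\int_0^1\phi(\theta+sy)\,ds\ge e^{-4}w(\theta)\qquad\text{for }|y|\le2h .
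\end{equation}
Indeed, for $0\le s\le(1+h^2\theta^2)^{-1/2}$ we have $|sy|\le2$ and $|\theta sy|\le2$, so $\phi(\theta+sy)\ge e^{-4}\phi(\theta)$.

The function $\psi=-w'/w$ equals $\theta+h^2\theta/(1+h^2\theta^2)$. Therefore
\begin{equation}\label{eq:psi}
0\le\psi'\le2,\qquad|\psi|\le2Q\ \text{ on }[-Q,Q].
\end{equation}
In particular $w$ is even and log-concave, and $w_{ij}\ge m$. By \eqref{eq:mills}, $m\ge Qp/(1+hQ)$, so
\begin{equation}\label{eq:m}
\frac L{v_i}\le\frac L{nm}\le\delta\Big(\frac1Q+h\Big)\le2 .
\end{equation}
For $x,f\in\R^n$ and $q\in\{1,2\}$, put
\[
\cE(x,f)=\sum_{i,j}w_{ij}(x_i+x_j)(f_i+f_j),\qquad\cE_q(f)=\sum_{i,j}w_{ij}|f_i+f_j|^q,
\]
and define the norm
\[
\cN(f)=\sqrt{nL\,\cE_2(f)}+nL\|f\|_\infty+\bar r\,\cE_1(f).
\]
The first lemma is the only probabilistic step.

\begin{lemma}\label{lem:noise}
With probability at least $1-n^{-2}$,
\begin{equation}\label{eq:noise}
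|\xi_i|\le C(\sqrt{Lv_i}+\bar rv_i)\ \text{ for all }i,\qquad f^\top\xi\le C\cN(f)\ \text{ for all }f\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:conc} to $(u_{ij})_{j\ne i}$ with $t=9\log n$. The thresholds move by at most $12r\le12/Q$. Hence, using \eqref{eq:mills} and $|\theta_{ij}|\le Q$,
\[
|q_j-\Phi(\theta_{ij})|\le Cr\phi(\theta_{ij})\le C\bar rw_{ij},\qquad
q_j(1-q_j)\le\Phi(-|\theta_{ij}|)+Cr\phi(\theta_{ij})\le Cw_{ij}.
\]
For fixed $i$ and $z$ we therefore have, with probability at least $1-n^{-9}$,
\begin{equation}\label{eq:star}
\sum_{j\ne i}z_j\{a_{ij}-\Phi(\theta_{ij})\}\le C\Big\{\Big(L\sum_jw_{ij}z_j^2\Big)^{1/2}+L\|z\|_\infty+\bar r\sum_jw_{ij}|z_j|\Big\}.
\end{equation}
The choices $z=\pm(1,\dots,1)$ and \eqref{eq:m} give the first claim. For a fixed $f$, take $z_j=f_i+f_j$ and sum over $i$. The left sides add up to $2f^\top\xi$, so the Cauchy--Schwarz inequality gives $f^\top\xi\le C\cN(f)$ with probability at least $1-n^{-8}$.

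Divide $[-Q/2,Q/2]$ into $K=\lceil Q^2\rceil$ intervals of length at most $1/Q$, and group the nodes by the interval containing $\alpha_i$. The vectors that are constant on groups form a space of dimension at most $K\le2\log n+1$. Its unit sphere for the norm $\cN$ has a $1/2$-net with at most $5^K\le5n^4$ points. A bound on the net extends to the sphere at the cost of a factor $2$. Thus, outside an event of probability $(2n+5n^5)n^{-9}\le n^{-2}$, the first claim holds and the second holds for all vectors that are constant on groups.

For general $f$, let $\bar f$ be obtained by averaging $f$ within groups. By \eqref{eq:psi}, the weights $w_{ij}$ on a product of two groups differ by a factor of at most $e^4$. Jensen's inequality then gives, for $q=1,2$,
\[
\cE_q(\bar f)\le e^4\cE_q(f),\qquad\sum_{i,j}w_{ij}|f_i+\bar f_j|^q\le e^4\cE_q(f).
\]
The first bound yields $\bar f^\top\xi\le C\cN(\bar f)\le C\cN(f)$. Since $f_i-\bar f_i=(f_i+\bar f_j)-(\bar f_i+\bar f_j)$, the two bounds also yield $\sum_iv_i|f_i-\bar f_i|^q\le C\cE_q(f)$. Hence
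\[
(f-\bar f)^\top\xi\le C\sum_i|f_i-\bar f_i|(\sqrt{Lv_i}+\bar rv_i)\le C\big\{\sqrt{nL\,\cE_2(f)}+\bar r\,\cE_1(f)\big\}.\qedhere
\]
\end{proof}

The next lemma shows that $\cE_2$ controls a weighted average at every node.

\begin{lemma}\label{lem:average}
For every $f\in\R^n$ and every $i$,
\[
\sum_j\frac{w_{ij}}{v_i}|f_j|\le3\sqrt{\frac{\cE_2(f)}{n^2m}} .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:triangle}
w_{ik}w_{jk}\ge m\,w_{ij}\qquad\text{for all }i,j,k .
\end{equation}
The concave function $s\mapsto\log w(\alpha_i+s)+\log w(\alpha_j+s)$ attains its minimum over $[-Q/2,Q/2]$ at an endpoint. By symmetry it suffices to consider $s=Q/2$. The numbers $\alpha_i+Q/2$ and $\alpha_j+Q/2$ lie in $[\theta_{ij},Q]$ and have sum $\theta_{ij}+Q$. By concavity, the minimum is at least $\log w(\theta_{ij})+\log w(Q)$. This proves \eqref{eq:triangle}.

Let $a=\{\cE_2(f)/(n^2m)\}^{1/2}$. Since $\cE_2(f)\ge m\sum_{i,j}(f_i+f_j)^2\ge2nm\|f\|_2^2$, the set $S=\{k:|f_k|\le a\}$ has at least $n/2$ elements. Put $s_j=\sum_{k\in S}w_{jk}$. By the Cauchy--Schwarz inequality and \eqref{eq:triangle},
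\[
v_is_j\ge\Big(\sum_{k\in S}\sqrt{w_{ik}w_{jk}}\Big)^2\ge\frac{n^2m}4\,w_{ij}.
\]
For $k\in S$ we have $(|f_j|-a)_+\le|f_j+f_k|$. Therefore
\[
\sum_j\frac{w_{ij}}{v_i}(|f_j|-a)_+^2\le\frac4{n^2m}\sum_j\sum_{k\in S}w_{jk}(f_j+f_k)^2\le4a^2 .
\]
The weights $w_{ij}/v_i$ sum to one over $j$, so the weighted average of $|f_j|$ is at most $a+2a$.
\end{proof}

Two more lemmas are needed to absorb the term $\bar r\,\cE_1(f)$ in $\cN(f)$. The sum in the first is known in universal coding as the Shtarkov sum [\cite{Shtarkov87}].

\begin{lemma}\label{lem:kappa}
Let $\kappa_j=\max_iw_{ij}/v_i$. Then $\sum_j\kappa_j\le4Q$.
\end{lemma}

\begin{proof}
For $|s|\le Q/2$ let $\pi_j(s)=w(s+\alpha_j)/\sum_kw(s+\alpha_k)$, so that $w_{ij}/v_i=\pi_j(\alpha_i)$. Let $\bar\psi(s)$ and $V(s)$ be the mean and variance of $\psi(s+\alpha_j)$ when $j$ has distribution $\pi(s)$. Differentiation gives
\[
\pi_j'=\pi_j\{\bar\psi-\psi(s+\alpha_j)\},\qquad\bar\psi'=\sum_j\pi_j\psi'(s+\alpha_j)-V .
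\]
By \eqref{eq:psi}, $\int_{-Q/2}^{Q/2}V\le2Q+4Q$. Hence
\[
\sum_j\kappa_j\le1+\int_{-Q/2}^{Q/2}\sum_j|\pi_j'|\le1+\int_{-Q/2}^{Q/2}\sqrt V\le1+\sqrt6\,Q\le4Q.\qedhere
\]
\end{proof}

Testing an equation against a truncation of its solution is a classical device [\cite{Stamp65}]. Our test function is flat around $O(Q)$ levels, which are chosen from the $\kappa_j$.

\begin{lemma}\label{lem:test}
For every nonzero $x\in\R^n$ and every $\ell\ge0$, there is an odd, nondecreasing, $1$-Lipschitz function $g$ such that $f=(g(x_1),\dots,g(x_n))$ satisfies
\[
\|f-x\|_\infty\le36\,Q\ell,\qquad\ell\,\cE_1(f)\le5\,\cE(x,f).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the measure that puts mass $\kappa_j$ at $|x_j|$ for each $j$. Set $t_0=0$. Let $t_k$ be the smallest $t$ with $\nu((t_{k-1},t])>1/2$, or $\|x\|_\infty$ if there is no such $t$. Stop when $t_J=\|x\|_\infty$. By Lemma \ref{lem:kappa}, $J\le8Q+1\le9Q$.

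Let $T=\{\pm t_0,\dots,\pm t_J\}$, and call the open intervals between consecutive points of $T$ gaps. For every gap $I$ and every $i$,
\begin{equation}\label{eq:gap}
\sum_{j:\,-x_j\in I}w_{ij}\le v_i\sum_{j:\,-x_j\in I}\kappa_j\le v_i/2 .
\end{equation}
Let $T'$ consist of $T$ and the midpoints of the gaps, and define
\[
g(t)=\int_0^t1\{\operatorname{dist}(s,T')>\ell\}\,ds .
\]
In each gap the integrand vanishes on a set of length at most $4\ell$. Hence $\|f-x\|_\infty\le4J\ell\le36Q\ell$.

Note that $f_i+f_j=g(x_i)-g(-x_j)$ has the sign of $x_i+x_j$ or is zero. Call $(i,j)$ crossing if the closed segment between $x_i$ and $-x_j$ meets $T'$. Let $X$ be the contribution of the crossing pairs to $\cE_1(f)$. A crossing pair with $f_i+f_j\ne0$ has $|x_i+x_j|\ge\ell$. Thus $\ell X\le\cE(x,f)$, and it remains to prove $\cE_1(f)\le5X$.

Let $b(t)=\min_{s\in T}|g(t)-g(s)|$, an even function. On each gap the integrand defining $g$ is symmetric about the midpoint, so the minimum is attained at the nearer endpoint of the gap. If $(i,j)$ is not crossing, then $x_i$ and $-x_j$ lie in the same half of one gap, and so $|f_i+f_j|\le b(x_i)+b(x_j)$. Such pairs therefore contribute at most $2\sum_iv_ib(x_i)$ to $\cE_1(f)$.

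If $b(x_i)>0$, then $x_i$ lies in a gap $I$. For every $j$ with $-x_j\notin I$, the pair $(i,j)$ is crossing and $|f_i+f_j|\ge b(x_i)$. By \eqref{eq:gap}, these $j$ carry weight at least $v_i/2$. Hence $\sum_iv_ib(x_i)\le2X$, and $\cE_1(f)\le X+4X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Define $H:\R^n\to\R^n$ by
\[
H_i(x)=\sum_{j\ne i}\{\Phi(\theta_{ij}+x_i+x_j)-\Phi(\theta_{ij})\}.
\]
Then \eqref{eq:moment} reads $H(\widehat\alpha-\alpha)=\xi$. We work on the event \eqref{eq:noise}. Suppose that
\begin{equation}\label{eq:boundary}
H(x)=\tau\xi\quad\text{for some }\tau\in[0,1]\text{ and some $x$ with }\|x\|_\infty=h .
\end{equation}
Put
\[
\widetilde w_{ij}=\int_0^1\phi\big(\theta_{ij}+s(x_i+x_j)\big)\,ds,\qquad\zeta_i=\sum_j\widetilde w_{ij}(x_i+x_j).
\]
By \eqref{eq:secant}, $\widetilde w_{ij}\ge e^{-4}w_{ij}$. The difference $\zeta_i-\tau\xi_i$ is the diagonal term $\Phi(\theta_{ii}+2x_i)-\Phi(\theta_{ii})$, which is at most $1$ in absolute value. Since $1\le L\le\sqrt{2Lv_i}$, the vector $\zeta$ also satisfies \eqref{eq:noise}, with a larger constant.

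Let $f$ be given by Lemma \ref{lem:test}, with $\ell$ to be chosen. Since $g$ is odd, nondecreasing and $1$-Lipschitz, $(x_i+x_j)(f_i+f_j)\ge(f_i+f_j)^2$. Hence, for an absolute constant $C_1$,
\[
\cE_2(f)\le\cE(x,f)\le e^4\sum_{i,j}\widetilde w_{ij}(x_i+x_j)(f_i+f_j)=2e^4f^\top\zeta\le C_1\cN(f).
\]
Take $\ell=10C_1\bar r$. Then $C_1\bar r\,\cE_1(f)\le\cE(x,f)/2$. As $\|f\|_\infty\le1$, we obtain
\[
\cE_2(f)\le\cE(x,f)\le2C_1\big\{\sqrt{nL\,\cE_2(f)}+nL\big\},
\]
and so $\cE_2(f)\le CnL$. Lemmas \ref{lem:average} and \ref{lem:test} now give, for every $i$,
\begin{equation}\label{eq:avg}
\sum_j\frac{w_{ij}}{v_i}|x_j|\le C\Big(\sqrt{\frac L{nm}}+Q\bar r\Big).
\end{equation}

Choose $i$ with $|x_i|=h$. Every nonzero $x_i+x_j$ has the sign of $x_i$, so
\[
e^{-4}\sum_jw_{ij}(h-|x_j|)\le|\zeta_i|\le C(\sqrt{Lv_i}+\bar rv_i).
\]
Divide by $v_i$ and use \eqref{eq:avg} and \eqref{eq:m}. For an absolute constant $C_2\ge1$, this gives
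\[
h\le C_2\big(\sqrt{\delta/Q}+\sqrt{\delta h}+Qr+Q^2rh\big).
\]
We have $C_2\sqrt{\delta h}\le h/4+C_2^2\delta$. If $c_0\le1/(4C_2)$, then also $C_2Q^2rh\le h/4$. Thus \eqref{eq:boundary} implies $h\le2C_2^2\varepsilon_n$.

Now set $h=3C_2^2\varepsilon_n$, and take $c_0$ so small that \eqref{eq:cond} forces $h\le1$. Then \eqref{eq:boundary} is impossible. Let $\Omega=\{x:\|x\|_\infty<h\}$. The Jacobian of $H$ is invertible everywhere, so $H(\Omega)$ is open. The set $\{\tau\in[0,1]:\tau\xi\in H(\Omega)\}$ is therefore open in $[0,1]$, and it contains $0$. It is also closed, because it does not change when $H(\Omega)$ is replaced by the compact set $H(\overline\Omega)$. Hence it contains $1$, which proves the theorem with $C_0=3C_2^2$.
\end{proof}

\subsection{Proofs for Theorem \ref{thm:lower}}

Throughout, $n$ is larger than an absolute constant and $\gamma>0$ is a small absolute constant. The constants $c$ and $C$ do not depend on $\gamma$.

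In parts (i) and (iii) we may assume $\lambda\le n/(4\log n)$. Indeed, lowering a larger $\lambda$ to this value shrinks the class and leaves $\delta>1$, because $p<1/4$. Put $\ell=\lfloor\lambda\rfloor$. We shall partition the edges into blocks, give all edges in a block the same latent variable, and make different blocks independent. If no block has more than $\ell$ edges at any one node, then \eqref{eq:dep} holds. These covariance matrices may be singular. That is inessential, since mixing $\Sigma$ with a small multiple of the identity preserves \eqref{eq:dep} and changes the law of the graph arbitrarily little.

\begin{proof}[Proof of part (i)]
There is an absolute $c_2\in(0,1)$ such that, for all integers $b\ge\log n$,
\begin{equation}\label{eq:binom}
\P\big(\mathrm{Bin}(b,1/2)\le b/2-c_2\sqrt{b\log n}\big)\ge n^{-0.6}.
\end{equation}
To see this, split $b$ random signs into $k=\lfloor(\log n)/4\rfloor$ groups of size at least $b/(2k)$. By symmetry and the Paley--Zygmund inequality, a group of size $s$ has sum at most $-\sqrt s/2$ with probability at least $3/32$. Finally, $(3/32)^k\ge n^{-0.6}$.

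Let $\gamma\le c_2/8$ and define
\[
t=\gamma\min\{1,\sqrt{\delta/Q}+\delta\},\qquad
b=\Big\lfloor\min\Big\{\frac{c_2^2\log n}{9t^2},\frac n{2\ell}\Big\}\Big\rfloor,\qquad D=c_2\ell\sqrt{b\log n}.
\]
Then $b\ge\log n$ and $t\le\sqrt\delta$, and
\begin{equation}\label{eq:D}
\ell bt\le D/3,\qquad D\ge c\min\{L/t,\sqrt{nL}\}\ge c\sqrt{Lnp}.
\end{equation}

Give $\ell b\le n/2$ nodes, called hubs, the parameter $Q/2$, and give the other nodes $-Q/2$. For each non-hub, split its $\ell b$ potential edges to hubs into $b$ blocks of size $\ell$. Every other edge is a block by itself. Each non-hub has expected degree $\bar d=\ell b/2+n'p$, where $n'=n-\ell b-1$.

The numbers of hub neighbors of the non-hubs are independent copies of $\ell\,\mathrm{Bin}(b,1/2)$. Let $i$ be the first non-hub minimizing this number. By \eqref{eq:binom}, the minimum is at most $\ell b/2-D$ with probability at least $1-\exp(-n^{0.4}/2)$. Given $i$, the number of its other neighbors is $\mathrm{Bin}(n',p)$. By \eqref{eq:D} and Chebyshev's inequality, that number is at most $n'p+D/3$ with probability at least $1-C/\log n$. So with probability at least $3/4$,
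\begin{equation}\label{eq:lowdeg}
d_i\le\bar d-2D/3 .
\end{equation}

On the other hand, if $\|\widehat\alpha-\alpha\|_\infty\le t$, then \eqref{eq:moment} gives
\[
d_i\ge\ell b\,\Phi(-2t)+n'\Phi(-Q-2t)\ge\bar d-\ell bt-\Delta,\qquad\Delta=n\min\{p,2t\phi(Q)\}.
\]
Since $t\le2\gamma\max\{\delta,\sqrt{\delta/Q}\}$ and $\gamma\le1/8$, \eqref{eq:mills} yields $t\Delta\le np\min\{t,4Qt^2\}\le2\gamma L$. Also $\Delta\le nt$, so $\Delta^2\le2\gamma nL$. Hence $\Delta\le\sqrt{2\gamma}\min\{L/t,\sqrt{nL}\}$, which is less than $D/3$ for small $\gamma$. Then $d_i>\bar d-2D/3$. The error therefore exceeds $t$ on the event \eqref{eq:lowdeg}.
\end{proof}

\begin{proof}[Proof of part (ii)]
By part (i), we may assume $Qr\ge\sqrt{\delta/Q}+\delta$. Then $\varepsilon_n\le2Qr$ and $r^2\ge\delta/Q^3\ge c/n$, since $Q^3p$ is bounded. By \eqref{eq:cond}, we also have $Q^2\le2\log n$, $r\le1$ and $\rho<1$.

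Take $\alpha_i=Q(i-1/2)/n-Q/2$. For any function $F$ of total variation at most $C$,
\begin{equation}\label{eq:riemann}
\sum_{j\ne i}F(\theta_{ij})=\frac nQ\int_{\alpha_i-Q/2}^{\alpha_i+Q/2}F(\theta)\,d\theta+O(1+\|F\|_\infty).
\end{equation}
The range of integration contains $[0,1/2]$ or $[-1/2,0]$.

Let $s_{ij}=1$ if $\theta_{ij}\ge0$ and $s_{ij}=-1$ otherwise. For independent standard normal $Z$ and $\eta_{ij}$, the variables $u_{ij}=\sqrt{1-\rho}\,\eta_{ij}-\sqrt\rho\,s_{ij}Z$ satisfy \eqref{eq:dep}. Consider
\[
X=\alpha^\top\xi=\sum_{i<j}\theta_{ij}\{a_{ij}-\Phi(\theta_{ij})\}.
\]
Given $Z$, the edges are independent. On the event $Z\ge\sqrt{\log n}$, \eqref{eq:riemann} gives
\begin{align*}
\E(X\mid Z)&\ge\sum_{i<j}|\theta_{ij}|\{\Phi(|\theta_{ij}|+r)-\Phi(|\theta_{ij}|)\}\ge crn^2/Q,\\
\Var(X\mid Z)&\le\sum_{i<j}\theta_{ij}^2\Phi(-|\theta_{ij}|)\le Cn^2/Q .
\end{align*}
The variance divided by the squared mean is at most $CQ/n$. By Chebyshev's inequality, there is an absolute $c_3>0$ with
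\[
\P(X\ge c_3rn^2/Q)\ge\tfrac12\Phi(-\sqrt{\log n})>1/n .
\]

Now suppose that $x=\widehat\alpha-\alpha$ satisfies $\|x\|_\infty\le t$, where $t=\gamma Qr\le1$. By \eqref{eq:moment} and Taylor's formula,
\[
X=\sum_{i<j}\theta_{ij}\{\Phi(\theta_{ij}+x_i+x_j)-\Phi(\theta_{ij})\}
\le t\sum_i\Big|\sum_{j\ne i}\theta_{ij}\phi(\theta_{ij})\Big|+Ct^2\sum_{i<j}e^{-|\theta_{ij}|}.
\]
By \eqref{eq:riemann}, the inner sum equals $(n/Q)\{\phi(\alpha_i-Q/2)-\phi(\alpha_i+Q/2)\}+O(1)$. The sum of its absolute values over $i$ is thus at most $Cn^2/Q^2$. The last sum is at most $Cn^2/Q$. Since $Q^2r\le1$,
\[
X\le C(t/Q+t^2)n^2/Q\le C\gamma rn^2/Q .
\]
For small $\gamma$ this is less than $c_3rn^2/Q$. Hence the error exceeds $t\ge\gamma\varepsilon_n/2$ with probability at least $1/n$.
\end{proof}

\begin{proof}[Proof of part (iii)]
It suffices to obtain each of the two terms separately. Let $k=\lfloor\sqrt n\rfloor$, $S=\{1,\dots,k\}$ and $0<t\le1$. Let $\alpha^{(0)}$ have all entries $-Q/2$. For $i\in S$, obtain $\alpha^{(i)}$ by adding $t$ to entry $i$. For a given $\Sigma$, write $P_i$ for the law of the graph under $\alpha^{(i)}$.

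Let $\mathcal I$ be the mutual information between a uniform index in $S$ and the graph. It is at most $\max_i\mathrm{KL}(P_i\|P_0)$. By Fano's inequality [\cite{CT06}], every estimator has, under some $\alpha^{(i)}$, error at least $t/2$ with probability at least $1-(\mathcal I+\log2)/\log k$. So it is enough to find $\Sigma$ with $\mathcal I\le C\gamma\log n$.

For the term in $r$, we may assume $0<\rho\le1/2$. Use \eqref{eq:exch} and $t=\gamma\min\{1,r\}$. The graph is a function of $(\alpha_j-\sqrt\rho Z_j)_j$ and the $\eta_{ij}$. Hence $\mathrm{KL}(P_i\|P_0)\le t^2/(2\rho)\le\gamma^2\log n$.

For the term in $\delta$, take $t=\gamma\min\{1,\sqrt\delta\}/Q$. For each $i\in S$, split the edges from $i$ to $S^c$ into at most $2n/\ell$ blocks of size at most $\ell$. Each edge within $S^c$ is a block by itself. Since $t\le1/Q$, \eqref{eq:mills} gives $\Phi(-Q+t)-p\le CQpt$. Thus a block whose threshold moves from $-Q$ to $-Q+t$ contributes at most $CQ^2pt^2$ to the divergence.

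If $\ell\le k$, let each edge within $S$ be a block by itself. As $k\le n/\ell$, at most $3n/\ell$ blocks are affected by passing from $\alpha^{(0)}$ to $\alpha^{(i)}$. Hence $\mathcal I\le CnQ^2pt^2/\ell\le C\gamma^2\log n$.

If $\ell>k$, let all edges within $S$ form one block. They do not depend on the index unless their latent variable falls in $(-Q,-Q+t]$, so they carry information at most $t\log k$. Given the index, they are independent of the other edges, to which the previous bound applies. Hence $\mathcal I\le t\log k+C\gamma^2\log n\le C\gamma\log n$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:offset}}

Under \eqref{eq:offset}, $z_ja_{ij}\le z_j1(u_{ij}\le\theta_{ij}+\mu\sgn z_j)$ for every real $z_j$. In the proof of Lemma \ref{lem:noise}, apply Proposition \ref{prop:conc} with the nonrandom thresholds $\theta_{ij}+\mu\sgn z_j$. The total shift from $\theta_{ij}$ is at most $12(\sqrt{\rho\log n}+\mu)$, so \eqref{eq:star} holds with the new value of $r$. The rest of Section \ref{sec:proofupper} uses the distribution of the graph only through \eqref{eq:star}. \qed

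\begin{thebibliography}{99}

\bibitem[Bou\'e and Dupuis(1998)]{BD98}
Bou\'e, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.}, 26:1641--1659.

\bibitem[Chatterjee et al.(2011)]{CDS11}
Chatterjee, S., Diaconis, P., and Sly, A. (2011). Random graphs with a given degree sequence. \emph{Ann. Appl. Probab.}, 21:1400--1435.

\bibitem[Chen et al.(2015)]{CDP15}
Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280:643--689.

\bibitem[Cover and Thomas(2006)]{CT06}
Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd edition. Wiley.

\bibitem[Feng et al.(2026)]{FJTY26}
Feng, Q., Jin, J., Tian, Y., and Yan, T. (2026). Subgraph counting estimation for the $\beta$-model in sparse networks. arXiv:2607.05273.

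\bibitem[F\"ollmer(1985)]{Follmer85}
F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, pages 156--163. Springer.

\bibitem[Holland and Leinhardt(1981)]{HL81}
Holland, P. W. and Leinhardt, S. (1981). An exponential family of probability distributions for directed graphs. \emph{J. Amer. Statist. Assoc.}, 76:33--50.

\bibitem[Lehec(2013)]{Lehec13}
Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49:885--899.

\bibitem[Marrs and Fosdick(2019)]{MF19}
Marrs, F. W. and Fosdick, B. K. (2019). Regression of binary network data with exchangeable latent errors. arXiv:1911.00082.

\bibitem[Marton(1986)]{Marton86}
Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32:445--446.

\bibitem[Shao et al.(2021)]{Shao21}
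Shao, M., Zhang, Y., Wang, Q., Zhang, Y., Luo, J., and Yan, T. (2021). L-2 regularized maximum likelihood for $\beta$-model in large and sparse networks. Preprint.

\bibitem[Shi et al.(2026)]{SZWW26}
Shi, D., Zhang, H., Wang, T., and Wang, J. (2026). A multilayer probit network model for community detection with dependent edges and layers. arXiv:2601.09161.

\bibitem[Shtarkov(1987)]{Shtarkov87}
Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. \emph{Problems Inform. Transmission}, 23:175--186.

\bibitem[Stampacchia(1965)]{Stamp65}
Stampacchia, G. (1965). Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier}, 15:189--257.

\bibitem[Stewart and Schweinberger(2020)]{SS20}
Stewart, J. R. and Schweinberger, M. (2020). Pseudo-likelihood-based $M$-estimation of random graphs with dependent edges and parameter vectors of increasing dimension. arXiv:2012.07167.

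\bibitem[Vojnovi\'c and Wang(2026)]{VW26}
Vojnovi\'c, M. and Wang, Y. (2026). On maximum likelihood estimation in the $\beta$-model for random hypergraphs. arXiv:2610.34443.

\bibitem[Wang et al.(2022)]{WZY22}
Wang, Q., Zhang, Y., and Yan, T. (2022). Asymptotic theory in network models with covariates and a growing number of node parameters. arXiv:2207.09861.

\bibitem[Wang et al.(2026)]{WLY26}
Wang, Y., Leng, C., and Yin, G. (2026). Scalable composite likelihood inference for directed probit networks. arXiv:2611.19522.

\bibitem[Yan(2018)]{Yan18}
Yan, T. (2018). A probit network model with arbitrary dependence. arXiv:1803.09971.

\bibitem[Yan et al.(2016)]{YQW16}
Yan, T., Qin, H., and Wang, H. (2016). Asymptotics in undirected random graph models parameterized by the strengths of vertices. \emph{Statist. Sinica}, 26:273--293.

\bibitem[Yan and Xu(2013)]{YX13}
Yan, T. and Xu, J. (2013). A central limit theorem in the $\beta$-model for undirected random graphs with a diverging number of vertices. \emph{Biometrika}, 100:519--524.

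\end{thebibliography}

\end{document}
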